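# Relaxation Gaps of Factor Revealing SDPs for Pricing from Samples

Claude

*Autonomous unpublished manuscript*

Daskalakis and Zampetakis use a factor-revealing semidefinite program (SDP) to bound the revenue obtainable from two samples of a regular distribution. They propose the method for general pricing rules and any number of samples, and ask whether it becomes tight as the discretization is refined. We show that in general it does not. For every $\varepsilon>0$ there is a deterministic two-sample rule that earns a $1/3-\varepsilon$ fraction of the optimal revenue on every regular distribution, while the SDP certifies at most $\varepsilon$ on all sufficiently fine grids. Its price is always within a factor $1+\varepsilon$ of the price chosen by Empirical Revenue Maximization (ERM). In the direct extension of the SDP to $k\ge4$ samples, such a rule can also match the guarantee of ERM up to $\varepsilon$. As $k$ grows, the additive gap for suitable rules tends to $1$, even if the order of the tensor is raised from $k+1$ to $o(k^2)$. These rules are built for the purpose, but a small gap also occurs for a natural one. Posting the average of two samples guarantees exactly $\frac43(1-\ln2)$, and on fine grids the SDP value is bounded away from this number. We do not decide whether the SDP is tight for ERM itself.

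Key words: revenue maximization, pricing from samples, semidefinite relaxation, relaxation gap

## 1 INTRODUCTION

A seller has one item and faces one buyer, whose value is drawn from a distribution $F$. If she knew $F$, she could do no better than post the best take-it-or-leave-it price [13], whose revenue we call OPT. Suppose she knows only that $F$ is regular, and holds a few independent samples from it. She then needs a *pricing rule* that turns samples into a price. The *guarantee* $\alpha(A)$ of a rule $A$ is the fraction of OPT that it earns in expectation on the worst regular distribution.

Guarantees are hard to compute even for very few samples. Posting a single sample guarantees $1/2$ [6], which is optimal among deterministic rules [10] but not among randomized ones [9]. For two samples, Babaioff et al. [2] showed that ERM guarantees more than $0.509$. Daskalakis and Zampetakis [4] obtained $0.558$ for a rounded version of ERM. Allouah et al. [1] later went further, with other rules and another method.

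The method of [4] stands out because it applies to any rule. It discretizes values to the powers of some $\rho>1$. It then replaces the product law of the two samples and the buyer by a symmetric tensor of order three, whose slices are positive semidefinite and satisfy linearized regularity constraints. Minimizing revenue over these tensors is an SDP. With $k$ samples one uses tensors of order $d=k+1$, and a larger $d$ gives a stronger program. We write $\mathrm{sdp}_d(A,\rho)$ for the value. The first open question in [4] is whether the method gives tight bounds on finer grids or has a relaxation gap. To our knowledge, no gap was known for any pricing rule.

We show that the gap exists and can be very large. Let $A_\rho$ be the rounded version of $A$, which is the rule that the program evaluates. Theorem 5.1 gives, for every $\varepsilon>0$, a deterministic two-sample rule whose price is always within a factor $1+\varepsilon$ of the ERM price, such that on all sufficiently fine grids

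$$\alpha(A_\rho)\ge\tfrac13-\varepsilon\qquad\text{and}\qquad \mathrm{sdp}_3(A,\rho)\le\varepsilon .$$

For every order $d\ge 3$ there is such a rule with $1/d$ in place of $1/3$. So no fixed order approximates the guarantees of all two-sample rules within a finite factor.

A rule need not be weak to be misjudged. Theorem 5.2 gives perturbations of ERM that keep its guarantee up to $\varepsilon$. Their SDP values on fine grids are at most $\frac12+\varepsilon$ for two samples, $\frac13+\varepsilon$ for three, and $\varepsilon$ for four or more. The first two rules are randomized and the rest are deterministic. By Corollary 5.4, as $k\to\infty$ there are rules with guarantee $1-o(1)$ and SDP value $o(1)$ on fine grids, as long as $d=o(k^2)$.

Nor does a rule have to be artificial. For the average of two samples, Theorem 6.1 states that

$$\limsup_{\rho\downarrow1}\ \mathrm{sdp}_3(\mathsf{Avg},\rho)\;<\;\alpha(\mathsf{Avg})=\tfrac43(1-\ln2)\approx0.409 .$$

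Our results limit what the method can certify. They do not contradict any bound it has certified, and they leave open its tightness for ERM itself.

The large gaps come from the observation that regularity places almost no restriction on the *scale* at which a value approaches the top of the support. Scales can therefore encode the vertices of any graph. We use the clique-free pseudorandom graphs of Bishnoi, Ihringer and Pepe [3]. On these graphs the SDP admits a solution whose samples almost always form a clique, whereas independent samples often do not, by the argument of Zykov [14] and Motzkin and Straus [12]. For matrices without regularity constraints, the link between such relaxations and cliques is well known [5]. Our tensor entries depend only on the size of a clique, as in Feige and Krauthgamer [8].

The gap for the average has a different source, a small perturbation of a mixture of Pareto distributions. Our computation of its guarantee begins with a convexity step like the one Kleer et al. [11] use to compare the sample mean with welfare under a monotone hazard rate.

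Section 3 constructs feasible solutions, and Section 4 proves two facts about independent samples. Section 5 combines them into the large gaps. Section 6 treats the average.

## 2 PRELIMINARIES

**Notation.** For $\rho>1$, let $g_\rho(x)$ be the largest integer power of $\rho$ that is at most $x$, with $g_\rho(0)=0$. We apply $g_\rho$ to vectors coordinatewise. A symmetric kernel $M$ is positive semidefinite (PSD) if every finite sum $\sum_{i,j}\theta_i\theta_jM(x_i,x_j)$ is nonnegative.

### 2.1 Pricing from Samples

**Regular Distributions.** For a distribution $F$ on $\mathbb R_+$, let $S(x)=\Pr[v\ge x]$, $R(x)=xS(x)$ and $\mathrm{OPT}=\sup_xR(x)$. As in [2, 4], a regular distribution is atomless, and its revenue is a concave function of the sale probability. Equivalently, $1/S$ is convex where it is finite, that is,

$$(y-x)S(x)S(y)\le(z-x)S(x)S(z)+(y-z)S(z)S(y)\qquad\text{for } x<z<y. \tag{2.1}$$

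This is inequality (3.3) of [4], rearranged.

**Rules and Guarantees.** A $k$-sample rule $A$ is a measurable, possibly randomized, map from $\mathbb R_+^k$ to prices. Its guarantee is

$$\alpha(A)=\inf_{F\text{ regular}}\ \mathbb E\,[R(A(x_1,\dots,x_k))]\,/\,\mathrm{OPT},$$

where the $x_i$ are independent samples from $F$. The rounded rule is $A_\rho=g_\rho\circ A\circ g_\rho$. We often use that $R(p')\ge R(p)/\rho$ whenever $p/\rho\le p'\le p$.

**Empirical Revenue Maximization.** Given samples $x_{(1)}\ge\dots\ge x_{(k)}$, the rule $\mathsf{ERM}$ posts the $x_{(j)}$ that maximizes $j\,x_{(j)}$, breaking ties toward larger $j$. A *guarded* version maximizes only over ranks $j$ above a fixed threshold. For every $\varepsilon>0$ and all sufficiently large $k$, some guarded version has guarantee at least $1-\varepsilon$ [6, 10].

### 2.2 The Relaxation

Normalize OPT to $1$ and let $\Omega=\{0,\rho^{-N},\dots,\rho^N\}$. Fix an order $d\ge k+1$, where $k\ge2$. The variable of the program is the law of a vector $X\in\Omega^d$. For a Borel set $B\subseteq\mathbb R_+^{d-2}$, define

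$$M_B(x,y)=\Pr[X_1\ge x,\ X_2\ge y,\ (X_3,\dots,X_d)\in B].$$

The constraints are the following.

- **(C1) Symmetry.** The vector $X$ is exchangeable.
- **(C2) Semidefiniteness.** Every $M_B$ is PSD on $\Omega$.
- **(C3) Regularity.** For every $M=M_B$ and all $x<z<y$ in $\Omega$,
$$\Sigma[M](x,z,y):=(z-x)M(x,z)+(y-z)M(z,y)-(y-x)M(x,y)\ge0 .$$
- **(C4) Optimality.** Almost surely, $x\Pr[X_1\ge x\mid X_2,\dots,X_d]$ is at most $1$ for all $x\in\Omega$, and at least $1/\rho$ at a designated price $p^\star\in\Omega$.

Passing to tail sums is an invertible change of basis, so (C2) says exactly that the two-dimensional slices of the probability tensor are PSD. The value $\mathrm{sdp}_d(A,\rho)$ is the minimum, over $p^\star$ and feasible laws, of

$$\mathbb E\big[P\cdot\mathbb 1\{X_{k+1}\ge P\}\big],\qquad P=A_\rho(X_1,\dots,X_k). \tag{2.2}$$

Our solutions are supported on $[1,2]$. All our bounds therefore hold for every $N$ with $\rho^N\ge2$, and we omit $N$ from the notation.

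For $k=2$, $d=3$ and $A=\mathsf{ERM}$, this is program (3.12) of [4].[^1] The program for more samples is proposed there without being written out, and the above is its direct generalization.

[^1]: As printed, the optimality constraints of (3.12) lack the marginal probability of the conditioning indices on their right-hand sides. We restore it, since product measures would otherwise be infeasible. The tail sums there also start one cell later. This does not matter on fine grids, because our solutions have conditional revenue exactly $1$ on a whole interval of prices starting at $1$.

## 3 FEASIBLE SOLUTIONS OF THE RELAXATION

Call a law on $\mathbb R_+^d$ *admissible* if it satisfies (C1)–(C3) with $\mathbb R_+$ in place of $\Omega$. We first show that an admissible law concentrated just above $1$ yields a feasible solution on every grid. We then build such a law from a graph. Throughout, $0<\delta<1/2$ and $\tau=1+\delta$.

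### 3.1 Optimality Constraints

**Lemma 3.1.** *Let $Y$ be admissible with all $Y_i\ge1$. Let $Z_1,\dots,Z_d\in[1,\tau]$ be independent of each other and of $Y$, with $\Pr[Z_i\ge x]=1/x$ on $[1,\tau]$. Put $X_i=\min(Y_i,Z_i)$. Then for every $A$ and $\rho$, the value $\mathrm{sdp}_d(A,\rho)$ is at most (2.2) evaluated at $X$.*

*Proof.* Let $u(x)=\max(1,x)$. Conditioning on $Z_3,\dots,Z_d$ shows that every kernel of $X$ has the form

$$\frac{M(x,y)}{u(x)u(y)}\,\mathbb 1\{x,y\le\tau\},$$

where $M$ is an average of kernels of $Y$. Such a kernel is PSD.

Constraint (C3) is trivial if $y>\tau$. Otherwise put $\lambda=(z-x)/(y-x)$. By (C3) for $Y$ and the convexity of $u$,

$$M(x,y)\le\lambda M(x,z)+(1-\lambda)M(z,y),\qquad u(z)\le\lambda u(y)+(1-\lambda)u(x).$$

Since $M(x,z)\ge M(z,y)$ and $u(y)\ge u(x)$, Chebyshev's sum inequality gives

$$M(x,y)u(z)\le\lambda M(x,z)u(y)+(1-\lambda)M(z,y)u(x).$$

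Dividing by $u(x)u(z)u(y)$ gives (C3) for $X$.

As $Z_1$ is independent of $X_2,\dots,X_d$, the conditional revenue in (C4) is at most $x\Pr[Z_1\ge x]\le1$. It equals $1$ for $1\le x\le\min(\tau,\operatorname{ess\,inf}Y_1)$, so we may take $p^\star=1$.

Finally, $g_\rho(X_i)\ge x$ is equivalent to $X_i\ge x$ when $x$ is zero or a power of $\rho$. Hence $g_\rho(X)$ is feasible and has the same objective value as $X$. □

### 3.2 Semidefinite Constraints

We use the following result of [3, Lemmas 5 and 6, Theorems 7 and 9]. For each odd prime power $q$ there are graphs $G_m$, $m\ge2$, with these properties.

- $G_m$ has no clique of size $m$, and has $(1+o(1))q^{m-1}/2$ vertices as $q\to\infty$.
- For $m\ge3$, the neighborhood of each vertex of $G_m$ induces a copy of $G_{m-1}$.
- For $m\ge3$, all adjacency eigenvalues of $G_m$ are at least $-q^{(m-2)/2}$.

**Lemma 3.2.** *For all $d\ge3$ and $\delta>0$ there are a graph $G=(V,E)$ with no clique of size $d+1$ and a symmetric probability tensor $f$ on $V^d$ with PSD two-dimensional slices, such that under $f$ the $d$ vertices are distinct and pairwise adjacent with probability at least $1-\delta$.*

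*Proof.* Take $G=G_{d+1}$ with $q$ large. For $0\le j\le d-1$, the common neighborhood of a $j$-clique induces $G_{d+1-j}$. Let $n_j\ge q^{d-j}/3$ be its size. Put

$$\mu=\sqrt q/3,\qquad t_j=\frac{\mu^j}{n_0\cdots n_{j-1}}\quad(1\le j\le d).$$

Before normalization, let $f(v_1,\dots,v_d)=t_j$ if the set $\{v_1,\dots,v_d\}$ is a clique of size $j$, and $0$ if it is not a clique.

There are $n_0\cdots n_{j-1}$ ordered $j$-cliques. So the tuples with $j$ distinct entries have total mass $\mu^j$ times the number of partitions of $\{1,\dots,d\}$ into $j$ parts. As $q\to\infty$, the share of $j=d$ tends to $1$.

Now fix $v_3,\dots,v_d$. The slice vanishes unless they form a clique $\sigma$, of some size $j$ with $1\le j\le d-2$. Given $\theta\in\mathbb R^V$, let $s=\sum_{v\in\sigma}\theta_v$. Let $\psi$ be the restriction of $\theta$ to the common neighborhood of $\sigma$, let $r$ be the sum of the entries of $\psi$, and let $W$ be the adjacency matrix of that neighborhood. The quadratic form of the slice is

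$$t_js^2+2t_{j+1}sr+t_{j+1}\|\psi\|^2+t_{j+2}\,\psi^TW\psi .$$

The neighborhood is $n_{j+1}$-regular, with eigenvalues at least $-\lambda$, where $\lambda=q^{(d-1-j)/2}\ge\sqrt q$. Hence

$$\psi^TW\psi\ge\frac{n_{j+1}}{n_j}r^2-\lambda\|\psi\|^2 .$$

By definition, $t_{j+2}n_{j+1}/n_j=t_{j+1}^2/t_j$. Also $n_{j+1}\ge\lambda^2/3\ge\lambda\mu$, so $\lambda t_{j+2}\le t_{j+1}$. The form is therefore at least $(t_js+t_{j+1}r)^2/t_j\ge0$. □

### 3.3 Regularity Constraints

Number the vertices of $G$ as $1,\dots,|V|$. Draw $(v_1,\dots,v_d)$ from $f$, draw independent uniform $U_1,\dots,U_d\in(0,1)$, and set

$$Y_i=\tau-\delta^{\,v_i+1}U_i. \tag{3.1}$$

**Lemma 3.3.** *The law of $Y$ is admissible.*

*Proof.* Symmetry is clear. For $x\le\tau$ let $S_v(x)=\min\{1,(\tau-x)/\delta^{v+1}\}$, and let $S_v=0$ beyond $\tau$. Each kernel $M=M_B$ is a nonnegative combination of the kernels

$$\sum_{v_1,v_2}f(v_1,\dots,v_d)\,S_{v_1}(x)S_{v_2}(y),$$

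which are PSD by Lemma 3.2.

For (C3) we may assume $y\le\tau$. Each $S_v$ is concave on $[0,\tau]$, and hence so is $M(\cdot,y)$. With $\lambda=(z-x)/(y-x)$, this gives

$$(1-\lambda)\big(M(x,y)-M(z,y)\big)\le\lambda\big(M(z,y)-M(y,y)\big)\le\lambda\big(M(z,x)-M(y,x)\big).$$

The second inequality holds because $\{z\le Y_1<y,\ Y_2\ge y\}\subseteq\{z\le Y_1<y,\ Y_2\ge x\}$. Rearranging gives (C3). □

### 3.4 Objective Function

Say that $x$ has *label* $v\in V$ if $\delta^{v+2}<\tau-x<\delta^{v+1}$. Let $\mathcal C\subseteq(1,\tau)^k$ be the open set of $k$-tuples whose entries have distinct, pairwise adjacent labels.

**Lemma 3.4.** *If $A$ posts the price $\tau$ with probability at least $\pi$ at every point of $\mathcal C$, then*

$$\limsup_{\rho\downarrow1}\ \mathrm{sdp}_d(A,\rho)\le(1+\delta)\big(1-\pi+(2k+1)\delta\big).$$

*Proof.* Apply Lemma 3.1 to (3.1). The vertices fail to form a $d$-clique with probability at most $\delta$. Each of the events $U_i\le\delta$ and $Z_i<Y_i$ also has probability at most $\delta$. Thus $(X_1,\dots,X_k)\in\mathcal C$ with probability at least $1-(2k+1)\delta$.

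Since $\mathcal C$ is open, the same bound holds for the rounded samples, up to $o(1)$ as $\rho\downarrow1$. Since $X_{k+1}<\tau$, we have $\Pr[X_{k+1}\ge g_\rho(\tau)]\to0$. So a sale occurs with probability at most $1-\pi+(2k+1)\delta+o(1)$, and no sale brings in more than $\tau$. □

## 4 TECHNICAL DETAILS

### 4.1 Cliques Among Independent Samples

Define

$$\gamma=\gamma(k,d)=\prod_{i=1}^{k-1}\Big(1-\frac id\Big)\le e^{-k(k-1)/(2d)}. \tag{4.1}$$

**Lemma 4.1.** *For $k$ independent samples from any one distribution, possibly with atoms, the probability of $\mathcal C$ is at most $\gamma$.*

*Proof.* We follow [12, 14]. Treat "no label" as an isolated vertex. The probability of $\mathcal C$ is a multilinear polynomial in the probabilities of the labels, and no monomial contains two nonadjacent vertices. It is therefore affine when weight is moved between two such vertices, so we can empty one of them without decreasing it.

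Repeating this leaves a distribution on a clique, which has at most $d$ vertices. By Maclaurin's inequality, the probability is then at most $k!\binom dk d^{-k}=\gamma$. □

This is the largest separation that exchangeability allows over an abstract alphabet. Indeed, if the first $k$ of $d$ exchangeable variables always lie in some set, then $k$ draws with replacement from the realized values lie in it with probability at least $\gamma$ (compare [7]). Lemma 3.2 shows that PSD slices do not reduce this separation.

### 4.2 Error from Rounding

**Lemma 4.2.** *Fix $k$, and let $A$ be $\mathsf{ERM}$ or a guarded version of it. As $\rho\downarrow1$, the probability that $A_\rho(x_1,\dots,x_k)\ne g_\rho(A(x_1,\dots,x_k))$ tends to $0$, uniformly over regular $F$.*

*Proof.* Rounding can change the selected rank only if the ratio of two samples lies in $[r/\rho,r\rho]$ for some $r=j/i$ with $1\le i<j\le k$. Fix such an $r$ and take $\rho<r$. Given the numerator $y$, the other sample must lie between $x=y/(r\rho)$ and $z=y\rho/r$. By (2.1),

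$$(y-z)\,S(y)\big(S(x)-S(z)\big)\le(z-x)\,S(x)\big(S(z)-S(y)\big)\le z-x .$$

The conditional probability is thus at most $\min\{1,\eta/S(y)\}\le\sqrt{\eta/S(y)}$, where $\eta=(\rho-1/\rho)/(r-\rho)$. Since $S(y)$ is uniform, the probability is at most $2\sqrt\eta$, which tends to $0$. A union bound over pairs and ratios completes the proof. □

## 5 LARGE RELAXATION GAPS

### 5.1 Perturbations of ERM

Fix $\pi\in[0,1]$, and take $\delta$ small enough that $\tau<k/(k-1)$. Define a rule $A$ as follows.

- If some sample lies outside $[1,\tau)$, follow $\mathsf{ERM}$.
- If the samples lie in $\mathcal C$, post $\tau$ with probability $\pi$, and $1$ otherwise.
- In all other cases, post $1$.

The price is always within a factor $\tau$ of the ERM price, and Lemma 3.4 bounds the SDP value. It remains to bound the guarantee of $A_\rho$.

Fix a regular $F$. Let $\tau'\le\rho\tau$ be the least power of $\rho$ that is at least $\tau$. Let $\mathcal E$ be the event that all samples lie in $[1,\tau')$, or equivalently that all rounded samples lie in $[1,\tau)$. Put $s=S(\tau')$ and $m=S(1)-s$.

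If $m>0$, the rounded samples are still independent and identically distributed given $\mathcal E$, so Lemma 4.1 applies to them. The price $1$ earns $s+m$, and the price $g_\rho(\tau)$ earns at least $s$. Therefore

$$\mathbb E[R(A_\rho)\mid\mathcal E]\ge s+(1-\pi\gamma)m. \tag{5.1}$$

We use this bound in two ways. First let $k=2$ and $\pi=1$, so that $1-\pi\gamma=1/d$. Given $\mathcal E$, posting the larger sample earns at most $\tau'(s+m/3)$. So (5.1) is at least $3/(d\tau')$ times that revenue. Outside $\mathcal E$, the rule $A_\rho$ posts the rounding of one of the two samples. Together these give

$$\mathbb E[R(A_\rho)]\ge\frac{3}{d\rho\tau}\ \mathbb E\big[\min\{R(x_1),R(x_2)\}\big].$$

Concavity of the revenue curve gives $\Pr[R(x_i)\ge t\cdot\mathrm{OPT}]\ge1-t$ for $0<t<1$. The last expectation is thus at least $\mathrm{OPT}\int_0^1(1-t)^2dt=\mathrm{OPT}/3$. Taking $\delta$ small proves our first theorem.

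**Theorem 5.1.** *For all $d\ge3$ and $\varepsilon>0$ there is a deterministic two-sample rule $A$, whose price is always within a factor $1+\varepsilon$ of the ERM price, such that for all $\rho$ sufficiently close to $1$,*

$$\alpha(A_\rho)\ge\frac1d-\varepsilon\qquad\text{and}\qquad\mathrm{sdp}_d(A,\rho)\le\varepsilon .$$

Next let $k\ge2$ be arbitrary, and take $d=k+1$ and $\pi=\min\{1,\,1/((k+1)\gamma)\}$. For $\rho$ near $1$ we have $\tau'<k/(k-1)$. Given $\mathcal E$, the unrounded rule $\mathsf{ERM}$ then posts the smallest sample and earns at most $\tau'\big(s+\frac k{k+1}m\big)$. Since $\pi\gamma\le1/(k+1)$, this is at most $\tau'$ times the bound (5.1). Outside $\mathcal E$ we have $A_\rho=\mathsf{ERM}_\rho$, and Lemma 4.2 applies. Hence, uniformly in $F$,

$$\mathbb E[R(A_\rho)]\ge\frac1{\rho\tau}\,\mathbb E[R(\mathsf{ERM})]-o(1)\cdot\mathrm{OPT}.$$

The quantity $(k+1)\gamma=(k+1)!/(k+1)^{k-1}$ decreases with $k$. It equals $2$, $3/2$ and $24/25$ for $k=2,3,4$. This proves the following.

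**Theorem 5.2.** *For all $k\ge2$ and $\varepsilon>0$ there is a $k$-sample rule $A$, whose price is always within a factor $1+\varepsilon$ of the ERM price, such that for all $\rho$ sufficiently close to $1$,*

$$\alpha(A_\rho)\ge\alpha(\mathsf{ERM})-\varepsilon\qquad\text{and}\qquad\mathrm{sdp}_{k+1}(A,\rho)\le\varepsilon+\begin{cases}1/2&k=2,\\1/3&k=3,\\0&k\ge4.\end{cases}$$

*The rule is randomized for $k=2,3$ and deterministic for $k\ge4$.*

### 5.2 Perturbations of Arbitrary Rules

Given any rule $A^0$, let $A$ post $\tau$ on $\mathcal C$ and follow $A^0$ elsewhere. By Lemma 4.1, the two rounded rules differ with probability at most $\gamma$. No price earns more than OPT. Lemma 3.4 with $\pi=1$ and small $\delta$ now gives the next theorem.

**Theorem 5.3.** *Let $k\ge2$, $d\ge k+1$ and $\varepsilon>0$. For every $k$-sample rule $A^0$ there is a rule $A$, deterministic if $A^0$ is, such that for all $\rho$ sufficiently close to $1$,*

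$$\alpha(A_\rho)\ge\alpha(A^0_\rho)-\gamma(k,d)\qquad\text{and}\qquad\mathrm{sdp}_d(A,\rho)\le\varepsilon .$$

Take $A^0$ to be a guarded version of ERM with guarantee close to $1$. Lemma 4.2 gives $\liminf_{\rho\downarrow1}\alpha(A^0_\rho)\ge\alpha(A^0)$. With (4.1) we obtain the following.

**Corollary 5.4.** *Let $k+1\le d(k)=o(k^2)$ and $\varepsilon>0$. For all sufficiently large $k$ there is a deterministic $k$-sample rule $A$ such that $\alpha(A_\rho)\ge1-\varepsilon$ and $\mathrm{sdp}_{d(k)}(A,\rho)\le\varepsilon$ for all $\rho$ sufficiently close to $1$.*

## 6 RELAXATION GAP FOR THE AVERAGE OF TWO SAMPLES

Let $\mathsf{Avg}(x_1,x_2)=(x_1+x_2)/2$ and $\kappa=\frac43(1-\ln2)$.

**Theorem 6.1.** *We have $\alpha(\mathsf{Avg})=\kappa$ and $\alpha(\mathsf{Avg}_\rho)\ge\kappa/\rho^2$, but $\limsup_{\rho\downarrow1}\mathrm{sdp}_3(\mathsf{Avg},\rho)<\kappa$.*

The proof occupies the rest of this section.

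### 6.1 The Guarantee

Let $\bar x$ be the average of the samples and let $U_i=S(x_i)$. The $U_i$ are independent and uniform. Convexity of $1/S$ gives

$$S(\bar x)\ge\frac{2U_1U_2}{U_1+U_2},\qquad\text{where}\qquad\mathbb E\Big[\frac{2U_1U_2}{U_1+U_2}\Big]=\frac23\int_0^1\frac{2t}{1+t}\,dt=\kappa. \tag{6.1}$$

Fix a price $p$ with $q=S(p)\in(0,1)$. We show that $R(\bar x)$ has conditional mean at least $\kappa pq$ in each of three cases.

*Both samples are at least $p$.* The $U_i/q$ are independent and uniform, and $\bar x\ge p$. So (6.1) gives $\kappa pq$.

*Only one, say $x_1$, is at least $p$.* Now $u=U_1/q$ is uniform and $U_2\ge q$. If $\bar x\ge p$, then (6.1) gives $R(\bar x)\ge pq\cdot2u/(1+u)$. If $\bar x<p$, then $R(\bar x)\ge pq/2$. In either event $R(\bar x)\ge pq\min\{3u/2,1/2\}$, which has mean $\frac5{12}pq>\kappa pq$.

*Both samples are below $p$.* On $[0,p]$ we have $1/S(x)\le\ell(x):=1+(1/q-1)x/p$. The function

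$$r(x)=\frac x{\ell(x)}=\frac{pq}{1-q}\Big(1-\frac1{\ell(x)}\Big)$$

is concave, and it satisfies $R(x)\ge r(x)\ge pq\,(1-S(x))/(1-q)$. Thus $R(\bar x)\ge\frac12(r(x_1)+r(x_2))$, which has mean at least $pq/2$.

Taking the supremum over $p$ gives $\alpha(\mathsf{Avg})\ge\kappa$. Conversely, for the value $1+\delta/U$ with $U$ uniform, (6.1) is an equality. The rule then earns $\kappa+\delta$, while $\mathrm{OPT}=1+\delta$. Letting $\delta\to0$ gives $\alpha(\mathsf{Avg})=\kappa$. The rounded price lies in $[\bar x/\rho^2,\bar x]$, which proves the second claim.

### 6.2 The Construction

We build an admissible law whose sale probability is below $\kappa$. Pareto distributions have sale probability exactly $\kappa$. Truncating them at a random point raises it, but also creates slack in the constraints. We spend this slack on a perturbation that more than undoes the increase.

We work with unnormalized measures. We verify (C2) and (C3) for all real arguments, so that they are preserved by increasing affine maps.

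Write $c\le b\le a$ for the sorted coordinates of $y\in\mathbb R^3$. For a finite symmetric signed measure $\nu$, let

$$\Phi(\nu)=\nu\Big\{y_3\ge\frac{y_1+y_2}2\Big\}-\kappa\,\nu(\mathbb R^3)=\Big(\frac23-\kappa\Big)\nu(\mathbb R^3)-\frac13\nu\{a+c>2b\}+\frac13\nu\{a=c\}.$$

The second expression follows by letting each of $a,b,c$ be the buyer in turn. Our goal is $\Phi<0$.

**Two mixtures of product measures.** Fix $K$ so large that $2.2\ln(K/1000)>2\ln K$. Let $P_L$ have survival function $S_L(x)=L/\max(L,x)$. Let $Q_T$ be $P_1$ capped at $T$, with survival function $S^T(x)=S_1(x)\mathbb 1\{x\le T\}$. Both functions satisfy (2.1). Put

$$\nu_1=\int_1^KP_L^{\otimes3}\,dL,\qquad\nu_2=\int_{900}^{3K}Q_T^{\otimes3}\,T\,dT .$$

Equality holds in (6.1) for $P_L$, so $\Phi(P_L^{\otimes3})=0$ and $\Phi(\nu_1)=0$.

Capping at $T$ preserves the event $a+c>2b$ unless $s:=2b-c\ge T$. As $b\ge s/2$, the probability lost is at most

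$$6\iint_{1<c<b,\ s\ge T}\frac{dc\,db}{c^2b^2s}\le6\int_1^\infty\frac{dc}{c^2}\int_T^\infty\frac{2\,ds}{s^3}=\frac6{T^2}.$$

Also $Q_T^{\otimes3}\{a=c\}=T^{-3}$. Hence

$$\Phi(\nu_2)\le\int_{900}^{3K}\Big(\frac2T+\frac1{3T^2}\Big)dT\le2\ln K. \tag{6.2}$$

**The perturbation.** By translating and rescaling a bump function, choose a smooth $h_0$ supported in $[-1,1]$ with $h_0''(0)=-1$ and $|h_0''|\le1$. We use a standard lacunary sum,

$$h(s)=\frac1n\sum_{i=n+1}^{2n}4^{-i}h_0(2^is).$$

Then $h$ is supported in $[-2^{-n},2^{-n}]$, with $h''(0)=-1$ and $|h''|\le1$. Both $h$ and $h'$ tend to $0$ uniformly as $n\to\infty$. Moreover,

$$\sup_\omega\big|\widehat{h^{(j)}}(\omega)\big|\to0\qquad(j=0,1,2,3). \tag{6.3}$$

For $j\le2$ this holds because the $L^1$ norms tend to $0$. For $j=3$ the transform is $\frac1n\sum_i\widehat{h_0'''}(2^{-i}\omega)$. This is $O(1/n)$, because $|\widehat{h_0'''}(\omega)|=O(\min\{|\omega|,1/|\omega|\})$.

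Choose a smooth $\chi(c,b)$, compactly supported in $(1,10)\times(1000,K)$, such that

$$0\le\chi(c,b)\le\frac2{3bc^2},\qquad\iint\chi\ge0.55\ln(K/1000).$$

This is possible because the upper bound integrates to $0.6\ln(K/1000)$. Let $H$ be the smooth symmetric function on $\mathbb R^3$ that equals $\chi(c,b)\,h(a-2b+c)$ in sorted coordinates. Let $\Delta$ be the signed measure with density $-\partial_1\partial_2\partial_3H$. It has total mass $0$, and its joint survival function is $H$. Integrating first in $a$,

$$\Delta\{a+c>2b\}=6\iint(\partial_c\partial_bH)\big|_{a=2b-c}\,dc\,db=12\iint\chi+o(1).$$

So $\Phi(\Delta)\le-2.2\ln(K/1000)+o(1)$. By (6.2), for large $n$ and every $t>0$,

$$\nu=t\nu_1+\nu_2+\Delta\qquad\text{satisfies}\qquad\Phi(\nu)<0. \tag{6.4}$$

### 6.3 Verifying the Constraints

**Lemma 6.2.** *If $n$ is sufficiently large, and then $t$ is sufficiently large, $\nu$ is a positive multiple of an admissible law.*

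*Proof.* The density of $\nu_1$ is bounded away from $0$ on the support of $\Delta$. So $\nu\ge0$ for large $t$.

Disintegrate the kernels with respect to the third coordinate $w$. The measures $\nu_1$, $\nu_2$ and $\Delta$ contribute, respectively,

$$M^1_w(x,y)=\frac1{w^2}\int_1^{\min(w,K)}S_L(x)S_L(y)\,L\,dL,$$

$$M^2_w(x,y)=\frac1{w^2}\int_{\max(w,900)}^{3K}S^T(x)S^T(y)\,T\,dT,$$

$$D_w(x,y)=-\partial_wH(x,y,w).$$

The atoms of the $Q_T$ contribute further kernels, which satisfy (C2) and (C3) by themselves. So it suffices to check $tM^1_w+M^2_w+D_w$ for each $w$. The first two terms satisfy both constraints, and $D_w=0$ unless $w\in(1,10)$ or $w\in(1000,2K)$.

To test (C2), fix points $x_i$ and coefficients $\theta_i$, and put

$$\Lambda(L)=\sum_i\theta_iS_L(x_i),\qquad\Gamma(T)=\sum_i\theta_iS^T(x_i).$$

For smooth $\psi$ with compact support in $(1,\infty)$, integration by parts gives

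$$\sum_i\theta_i\psi(x_i)=-\int\Lambda(L)\,(L\psi(L))''\,dL=-\int\Gamma(T)\,(T\psi(T))'\,dT. \tag{6.5}$$

**Case 1: $1<w<10$.** We show that $M^2_w$ absorbs $D_w$ when $n$ is large. All estimates are uniform in $w$. For $x<y$,

$$D_w(x,y)=-\chi(w,x)\,h'(y-2x+w)-\partial_w\chi(w,x)\,h(y-2x+w).$$

On the support of this expression, $1000\le x\le K$ and $2x-11\le y\le2x$.

*Semidefiniteness.* By (6.5) in both variables, the quadratic form of $D_w$ is

$$2\iint_{x<y}\Gamma(x)\Gamma(y)\,\partial_x\partial_y\big(xyD_w(x,y)\big)\,dx\,dy .$$

This is a sum of boundedly many integrals over $[900,3K]^2$ of terms

$$\Gamma(x)\varphi_1(x)\,\Gamma(y)\varphi_2(y)\,h^{(j)}(y-2x+w),$$

where $j\le3$ and $\varphi_1,\varphi_2$ are bounded independently of $n$. By Plancherel's theorem and (6.3), the sum is $o(1)\int_{900}^{3K}\Gamma^2$. The form of $M^2_w$ is at least $9\int_{900}^{3K}\Gamma^2$, so (C2) holds.

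*Regularity.* For $x<y$ put $e(x,y)=(y-x)D_w(x,y)$, so that $\Sigma[D_w]=e(x,z)+e(z,y)-e(x,y)$. Since $y-x\le x$ on the support, the bound on $\chi$ gives

$$|e|=o(1),\qquad|\partial_xe|\le\frac{4/3+o(1)}{w^2},\qquad|\partial_ye|\le\frac{2/3+o(1)}{w^2}.$$

Keeping only the caps $T$ between $z$ and $y$,

$$\Sigma[M^2_w]\ge\frac{(z-x)S_1(x)S_1(z)}{w^2}\int_{[z,y]\cap[900,3K]}T\,dT. \tag{6.6}$$

We may assume that one of the three terms of $\Sigma[D_w]$ is nonzero.

- Suppose $z-x\le1$. Then $e(x,z)=0$, so $w^2|\Sigma[D_w]|\le(4/3+o(1))(z-x)$. The support condition gives $z\ge1000$ and $1.98z\le y\le2K$. By (6.6),
$$w^2\,\Sigma[M^2_w]\ge(z-x)\frac{y^2-z^2}{2z^2}\ge1.46\,(z-x).$$
- Suppose $y-z\le1$. Then $e(z,y)=0$, so $w^2|\Sigma[D_w]|\le(2/3+o(1))(y-z)$. Now $x\ge1000$, $z\ge1.98x$ and $y\le3K$. By (6.6),
$$w^2\,\Sigma[M^2_w]\ge(y-z)\frac{z-x}x\ge0.98\,(y-z).$$
- Suppose both differences exceed $1$. Then $z\le2K$, and $[z,y]$ meets $[900,3K]$ in length at least $1$. So (6.6) is at least a positive constant, while $\Sigma[D_w]=o(1)$.

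Thus (C3) holds for large $n$. Fix an $n$ for which Case 1 and (6.4) both hold.

**Case 2: $1000<w<2K$.** Below, $C$ and $c_0$ denote positive constants that do not depend on $w$ or $t$. For $x<y$, the kernel $D_w$ is a sum of two smooth pieces, both supported where $1<x<10$. In the first, $w$ is the largest coordinate and $1000<y<\min(w,K)$. In the second, $w$ is the middle coordinate and $w<y<2K$.

*Semidefiniteness.* Take the norm of $\Lambda$ in $L^2[1,\min(w,K)]$ and the norm of $\Gamma$ in $L^2[w,3K]$. Apply (6.5) with $\Lambda$ for arguments below $w$ and with $\Gamma$ for arguments above $w$. This bounds the absolute value of the form of $D_w$ by

$$C\big(\|\Lambda\|^2+\|\Lambda\|\,\|\Gamma\|\big).$$

The form of $tM^1_w+M^2_w$ is at least $(2K)^{-2}(t\|\Lambda\|^2+\|\Gamma\|^2)$, which dominates this bound when $t$ is large.

*Regularity.* The function $(y-x)D_w(x,y)$ is bounded and Lipschitz, and it vanishes for $|y-x|\le1$. Hence

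$$|\Sigma[D_w]|\le C\min\{1,\,z-x,\,y-z\}.$$

If $\Sigma[D_w]\ne0$, then $x<10$, $y>1000$ and $z\le2K$. For $L\in[11,12]$, direct calculation gives

$$\Sigma[S_L\otimes S_L]=\frac{S_L(z)}y\cdot\begin{cases}(y-L)(z-x)&z\le L,\\(L-x)(y-z)&z\ge L.\end{cases}$$

Integrating over these $L$ shows that $\Sigma[M^1_w]\ge c_0\min\{1,z-x,y-z\}$. So (C3) also holds for large $t$. □

*Proof of Theorem 6.1.* Section 6.1 proves the first two claims. Let $Y$ have law proportional to $\nu$. By (6.4),

$$\kappa':=\Pr[Y_3\ge(Y_1+Y_2)/2]<\kappa .$$

Apply Lemma 3.1 to the admissible vector $Y_i'=1+\delta/2+\delta^2Y_i$. The resulting vector $X$ satisfies

$$\mathrm{sdp}_3(\mathsf{Avg},\rho)\le\tau\Pr\big[X_3\ge(X_1+X_2)/(2\rho^2)\big].$$

As $\rho\downarrow1$, the right-hand side converges to a number at most $\tau(\kappa'+\Pr[X\ne Y'])$. This tends to $\kappa'$ as $\delta\to0$. □

## 7 CONCLUSIONS AND FUTURE WORK

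Symmetry, semidefinite slices and linearized regularity do not capture independent sampling from a regular distribution, however fine the grid. The relaxation can miss almost the whole guarantee of a rule whose prices are arbitrarily close to those of ERM. It is also inexact for the average of two samples.

Several questions remain.

- Does $\mathrm{sdp}_3(\mathsf{ERM},\rho)$ converge to $\alpha(\mathsf{ERM})$? By Theorem 5.2, a proof must use a property of ERM that arbitrarily small changes of price can destroy.
- The rules of Section 5 need grids with $\rho-1$ exponentially small in the size of the graph. How large can the gap be on grids where the SDP can be solved in practice?
- The average is scale invariant, but the gap we prove for it is very small and concerns only order three. What is its true size, and does some higher order close it?
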